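# A Probabilistic Transitions: A Direct Proof of Hardness

Claude

*Autonomous unpublished manuscript*

This note concerns repeated play of a two-action game against a *Probabilistic Transitions Automaton* (*PTA*), an adversary that moves at random among finitely many hidden states. Theorem A.1 of [9] states that the best payoff attainable against a known *PTA* in polynomially many rounds is $\mathcal{PSPACE}$-complete to approximate. We give a short proof that assumes only the $\mathcal{PSPACE}$-completeness of quantified Boolean formulas. It covers every rational game in which no single action guarantees the player the largest entry of the game matrix. When there is such an action, the problem is trivial.

Formally, a *PTA* is a tuple $M=(Q,q_0,\gamma,\tau)$ with $n=|Q|$ states, initial state $q_0$, and explicitly listed rational probabilities. In each round the player picks an action $\alpha\in\{0,1\}$. Simultaneously $M$, in state $q$, picks $\beta\in\{0,1\}$, with $\beta=1$ having probability $\gamma(q)$. The player then sees $\beta$ and earns $G(\alpha,\beta)$, and $M$ moves unseen to state $q'$ with probability $\tau(q,\alpha,q')$. Let $OPT(M,N)$ be the maximum, over all strategies, of the expected average payoff in the first $N$ rounds. We call $G$ *degenerate* if both entries of some row $G(\alpha,\cdot)$ equal the largest entry of $G$.[^1]

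Papadimitriou and Tsitsiklis [8] proved hardness of the exact problem for partially observable Markov decision processes, using a hidden state that follows a random clause of a quantified formula. Their gap can be exponentially small. The proof in [9] obtains a gap of $\Omega(1/\sqrt n)$ in three stages. It invokes Shamir's theorem [10], makes the resulting protocol locally checkable by having the prover send all wire values of the verifier's circuit, and lets the automaton check a hidden gate. Such checks also appear in work on log-space verifiers (Kilian [4]; see Condon [1]). Lusena, Goldsmith and Mundhenk [7] prove inapproximability for the general decision processes, again relying on Shamir's theorem. Condon, Feigenbaum, Lund and Shor [2] obtain much stronger local checks with the machinery of probabilistically checkable proofs.

**Theorem A.1** *Fix a non-degenerate game $G$ with rational entries and a polynomial $N=N(n)\ge n$. There is a constant $\epsilon>0$, depending only on $G$, such that approximating $OPT(M,N)$ for a given PTA $M$ within additive error $\epsilon$ is $\mathcal{PSPACE}$-complete. The same holds for additive error $c/\sqrt n$, for every constant $c>0$.*

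The proof rests on one observation. If the clauses of a formula are multiplied in one at a time, then each test in Shen's version [11] of the sum-check protocol [6, 10] reads at most ten elements of a small field. An automaton can simply store them, so the verifier's circuit, the message of wire values and the gate check are all unnecessary. The protocol and its analysis follow Shen, and we give them in full. Keeping the messages quadratic by linearizing between Boolean connectives is an idea found in Couillard, Czerner, Esparza and Majumdar [3], and Liu [5] uses quadratic messages over a field of polynomial size. The hidden test comes from [8, 9], and repeating it is standard (see [7]).

Any proof of the theorem must either use or reprove Shamir's theorem. Indeed, a verifier can privately run the automaton against a prover many times and average the payoffs, so a reduction with an inverse-polynomial gap yields an interactive proof for $\mathcal{PSPACE}$.

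**Proof of Theorem A.1:** We reduce from deciding the truth of
$$\Phi=\mathsf Q_1x_1\cdots \mathsf Q_kx_k\;(C_1\wedge\cdots\wedge C_m),$$
where $\mathsf Q_i\in\{\forall,\exists\}$ and each clause has one to three literals, on distinct variables. This problem is $\mathcal{PSPACE}$-complete [12]. Put $T=(m+k)(k+1)$, and let $F$ be the field of size $2^s$ with $4T\le 2^s<8T$. It can be constructed by exhaustive search in time polynomial in $T$, and we identify its elements with $s$-bit strings. Let $\hat C_j$ be the multilinear polynomial that agrees with $C_j$ on Boolean inputs. For example, $x_1\vee\neg x_2\vee x_3$ becomes $1-(1-x_1)x_2(1-x_3)$.

We evaluate $\Phi$ by four kinds of operations on polynomials $f\in F[x_1,\ldots,x_k]$. Each operation has a pivot variable $x_i$; for a clause, this is any one of its variables. Given a point $a\in F^k$, let $p(z)=f(a_1,\ldots,a_{i-1},z,a_{i+1},\ldots,a_k)$. The operation replaces $f$ by the polynomial whose value at $a$ is given by the following formula.

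| Operation | New value $E(a,p)$ |
|---|---|
| conjoin $C_j$ | $\hat C_j(a)\,p(a_i)$ |
| quantify $\forall x_i$ | $p(0)\,p(1)$ |
| quantify $\exists x_i$ | $1-(1-p(0))(1-p(1))$ |
| linearize $x_i$ | $(1-a_i)\,p(0)+a_i\,p(1)$ |

Starting from $f_0=1$, conjoin $C_1,\ldots,C_m$ and then quantify $x_k,\ldots,x_1$. After each of these $m+k$ operations, linearize $x_1,\ldots,x_k$. This gives polynomials $f_0,\ldots,f_T$, which are used only in the analysis. Let $E_t$ be the formula of the $t$th operation and $i_t$ the index of its pivot.

On Boolean points, linearizing changes nothing and the other operations have their logical meaning. Hence $f_T(0,\ldots,0)$ is the truth value of $\Phi$. Linearizing $x_i$ leaves degree at most one in $x_i$ and raises no other degree. The other operations are therefore applied only to multilinear polynomials, so every $f_t$ has degree at most two in each variable.

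Now consider the following protocol between a prover $P$ and a verifier $V$. Initially $a=(0,\ldots,0)$ and $v=1$. Step $t$, for $t=T,\ldots,1$, examines the claim that $v=f_t(a)$:

1. $P$ sends the three coefficients of a polynomial $p_t$ of degree at most two. *Test $t$* is the condition $v=E_t(a,p_t)$.
2. $V$ sends a uniformly random $r_t\in F$, and sets $a_{i_t}:=r_t$ and $v:=p_t(r_t)$.

At the end, *test $0$* is the condition $v=1$. The exchange runs to completion whether or not the tests hold.

Let $\ell_t$ be the restriction of $f_{t-1}$ to the line through the current $a$ in direction $i_t$. It has degree at most two. Before step $t$ we have $f_t(a)=E_t(a,\ell_t)$, and after it we have $f_{t-1}(a)=\ell_t(r_t)$. If $\Phi$ is true, the first claim is correct. By always sending $p_t=\ell_t$, the prover keeps the claim correct and *passes all tests*.

If $\Phi$ is false, then for any prover *some test fails with probability at least $1/2$*. To see this, call step $t$ lucky if $p_t\ne\ell_t$ but $p_t(r_t)=\ell_t(r_t)$. Both polynomials are fixed before $r_t$ is drawn, and distinct polynomials of degree at most two agree on at most two points. So with probability at least $1-2T/|F|\ge1/2$, no step is lucky. Suppose this happens and tests $T,\ldots,1$ hold. If the claim is incorrect before step $t$, then $E_t(a,p_t)=v\ne E_t(a,\ell_t)$. Thus $p_t\neq\ell_t$, and the claim is still incorrect after the step. The first claim is incorrect, so at the end $v\ne f_0(a)=1$, and test $0$ fails.

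The transcript $(p_T,r_T,\ldots,p_1,r_1)$ has $4sT$ bits, and *each test reads at most $10s$ of them, at positions known in advance*. Indeed, test $t$ involves only $p_t$, the value $v$, and at most three coordinates of $a$. The value $v$ is $p_{t+1}(r_{t+1})$, or $1$ when $t=T$. Each coordinate $a_i$ is the challenge from the latest earlier step with pivot $x_i$, or $0$ if there was none. This makes at most $3+4+3$ field elements.

We turn to the automaton. The idea is that the player acts as $P$, while $M$ supplies the challenges and secretly records the bits needed for one random test. More formally, $M$ conducts up to $K=2(T+1)$ trials of $1+4sT$ rounds each. In the first round of a trial it plays $0$, and its outgoing transition selects a uniformly random $u\in\{0,\ldots,T\}$. Each remaining round produces one bit of the transcript. If the bit belongs to $P$, it is the player's action, and $M$ plays $0$. If it belongs to $V$, it is a fair coin tossed by the transition into that round, and $M$ plays it. In either case $M$ records the bit if test $u$ reads it.

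At the end of the trial, $M$ moves to an absorbing state *Reject* if test $u$ fails. Otherwise it clears its record and starts the next trial, or, after the last trial, moves to an absorbing state *Accept*. The trials take at most $R=K(1+4sT)$ rounds. A state other than *Accept* and *Reject* consists of the round number, $u$, the record and the action to be played. There are thus $O(RT\,2^{10s})=\mathrm{poly}(T)$ states, and $M$ can be written down in polynomial time.

If $\Phi$ is true, the honest prover always reaches *Accept*. Suppose $\Phi$ is false, and condition on any history that reaches the start of a trial. During the trial $M$ plays only zeros and fresh coins, so the transcript is independent of $u$. The trial therefore ends in *Reject* with probability at least $\frac12\cdot\frac1{T+1}=\frac1K$. Consequently, every strategy reaches *Accept* with probability at most $(1-1/K)^K<1/2$.

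It remains to assign actions to the two absorbing states. Rescale $G$ affinely so that its smallest entry is $0$ and its largest is $G(\alpha^*,\beta^*)=1$; this changes errors only by a constant factor. In *Accept*, $M$ plays $\beta^*$, so the player can earn $1$ in every round. In *Reject*, $M$ plays a fair coin, so the expected payoff per round is at most $1-\delta$, where
$$\delta=1-\max_\alpha\frac{G(\alpha,0)+G(\alpha,1)}{2}.$$
Since $G$ is non-degenerate, $0<\delta\le 1$. Add unreachable states until $n\ge4R/\delta$, so that $R/N\le\delta/4\le1/4$. Then
$$\begin{aligned}
\Phi\text{ true}&\implies OPT(M,N)\ge 1-\tfrac RN\ge1-\tfrac{\delta}{4},\\
\Phi\text{ false}&\implies OPT(M,N)\le 1-\tfrac{\delta}{2}\left(1-\tfrac RN\right)\le1-\tfrac{3\delta}{8}.
\end{aligned}$$
An approximation within $\epsilon=\delta/20$ therefore decides $\Phi$. So does an approximation within $c/\sqrt n$, if we also pad to $n\ge(c/\epsilon)^2$.

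Finally, $OPT(M,N)$ can be computed exactly in polynomial space. For a history $h=(\alpha_1,\beta_1,\ldots,\alpha_N,\beta_N)$, let $U(h)$ be its average payoff times the probability that $M$ plays $\beta_1,\ldots,\beta_N$ when fed $\alpha_1,\ldots,\alpha_N$. This probability is obtained by multiplying $N$ matrices of size $n\times n$. Randomized strategies are mixtures of deterministic ones, and a deterministic strategy earns the sum of $U(h)$ over the histories consistent with it. Hence
$$OPT(M,N)=\max_{\alpha_1}\sum_{\beta_1}\cdots\max_{\alpha_N}\sum_{\beta_N}U(h).$$
The numbers $U(h)$ have a common denominator of polynomial length, so a depth-first evaluation uses polynomial space. $\square$

[^1]: In a degenerate game, always playing that row earns the largest entry against every $M$. The statement in [9] excludes only constant matrices, so it formally includes some degenerate games, such as $G(\alpha,\beta)=\alpha$. For these it is false unless $\mathcal P=\mathcal{PSPACE}$. Our hypothesis removes exactly these cases.
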